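# Sample-optimal multiparameter sensing with quantum scrambling up to a sharp signal-strength threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Clifford dynamics lets $N$ qubits sense $K$ non-commuting, time-dependent Pauli signals at once. The existing guarantee, $O(\log K/\epsilon^2)$ shots for worst-case error $\epsilon$, neglects a bias and assumes a weak total signal. We prove that if each time step is short and the total strength is at most $S\ge1$, then $O(\epsilon^{-2}\log\min\{K,S/\epsilon^2\})$ shots suffice for every $\epsilon$, with no bias neglected. This number is optimal. It is attained whenever $S\log_2K$ stays a fixed fraction of $N$ below $(1-h(q))N$, where $q<1/2$ is the readout error rate and $h$ is the binary entropy. The fidelity with the signal-free dynamics may thus be exponentially small in $S$, and coherent signals are recovered with their signs under uncalibrated, correlated readout noise. For ideal readout and $\log N\ll\log K\ll N$, the threshold $S=N/\log_2K$ is sharp.

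---

A quantum sensor is often asked which fields, couplings and decay processes acted on it, at which times, and how strongly. The candidates can far outnumber the qubits, and each shot returns only one noisy bitstring. How many shots are needed, and how much signal can the sensor absorb?

Gong, Ye, Mark and Choi [1] interleave the signals with random Clifford unitaries and fit the outcomes to a first-order model. Their main theorem gives worst-case error $\epsilon$ on $K$ candidates from $O(\log K/\epsilon^2)$ shots, with three limitations. It neglects a bias, at which the error eventually saturates. It assumes weak signals, and its coherent estimator has variance growing as $e^{2S}$ with the total strength $S$. Finally, it corrects readout errors only for incoherent signals and for the magnitudes of coherent ones.

Related results treat parts of this problem. Manole *et al.* [2] estimate incoherent error weights optimally in a mixture model of random circuit sampling. Flammia and O'Donnell [3] learn the Pauli error rates of one channel. Chen and Yu [4] learn all coefficients of an arbitrary Lindbladian of bounded strength from $\widetilde O(\epsilon^{-2})$ experiments, given a fixed generator and a tunable evolution time. Robustness to preparation and measurement errors has been studied for a fixed channel or generator [5,6], and time-resolved methods exist for local dynamics and local Pauli noise [7,8]. To our knowledge, none of these resolves nonlocal signals at all times from a terminal measurement once $S$ is large.

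In this work we remove all three limitations and determine the optimal number of shots. As in Ref. [1], step $t=1,\dots,T$ has a known set $\mathcal A_t$ of candidate Pauli strings, of any weight, and acts as

$$
\Lambda_t=\prod_{\alpha\in\mathcal A_t}\big[(1-\gamma_\alpha(t))\,\mathrm{id}+\gamma_\alpha(t)\mathcal P_\alpha\big]\circ e^{-i[H_t,\,\cdot\,]},\qquad H_t=\sum_{\alpha\in\mathcal A_t}\theta_\alpha(t)P_\alpha , \tag{1}
$$

where $\mathcal P_\alpha(\rho)=P_\alpha\rho P_\alpha$. There are no ancillas, and the qubits are measured once, after step $T$. Let $K=\sum_t|\mathcal A_t|$ and $S_t=\sum_\alpha[\theta_\alpha(t)^2+\gamma_\alpha(t)]$. We are given a bound $S\in[1,K]$ on $\sum_tS_t$. The choice $S=1$ covers the weak regime of Ref. [1].

Readout is an unknown classical channel that, on every input, flips at most $qN$ bits with probability at least $1/2$. Only $q<1/2$ is known. Independent flips at rate $\gamma_r$ qualify with $q=\lceil\gamma_rN\rceil/N$.

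Fix a margin $0<\zeta<1$ and put $\ell=\min\{1/20,\sqrt\zeta/2\}$. We assume that

$$
\sum_\alpha\big[|\theta_\alpha(t)|+\gamma_\alpha(t)\big]\le\ell\quad\text{for each }t, \tag{2}
$$

$$
S\log_2K\le(1-h(q)-\zeta)N . \tag{3}
$$

Our main result is that all signals can then be estimated to error $\epsilon$, with probability $1-\delta$, from

$$
M=O\!\left(\frac{\log(K_{\rm eff}/\delta)}{\epsilon^2}\right),\qquad K_{\rm eff}=\min\{K,\,S/\epsilon^2\} \tag{4}
$$

shots. The constant depends only on $\zeta$, and neither assumption involves $\epsilon$. The formal statement is Theorem 1 of the Supplemental Material (SM), which contains all proofs.

| | Ref. [1] | This work |
|---|---|---|
| Error | $\epsilon$ plus bias | $\epsilon$, under Eq. (2) |
| Shots | $O(\epsilon^{-2}\log K)$ | $\Theta(\epsilon^{-2}\log K_{\rm eff})$ |
| Total strength | $\ll1$ | up to $(1-h(q))N/\log_2K$ |
| Readout correction, weak signals | $\log_2K\lesssim\frac12(1-h(2q))N$ | $\log_2K\lesssim(1-h(q))N$ |
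| Readout overhead, signed $\theta$ | exponential in $N$ | constant |

*Scrambling as a random code—* We use the echo circuit of Ref. [1], drawn afresh for each shot. The measured string is then a random linear hash of the history of Pauli jumps, plus readout noise. This is the mechanism behind selective process tomography [9] and hashing protocols [10]. A first-order fit uses only histories with at most one jump, whereas a typical history has about $S$ jumps. There are roughly $K^S$ such histories and $2^{Nh(q)}$ likely readout patterns. Equation (3) says that together they fit into $N$ bits.

*Rates of incoherent signals—* To test for a jump $P_\alpha$ at step $t$, we count the short histories of the other steps that would complete it to an explanation of the outcome. After a known offset is removed, the mean count is exactly an affine function of the jump probability. All other steps and all readout errors enter through one common factor. That factor cancels when we divide by the count for no jump at step $t$, so decoding failures cause no bias.

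*Amplitudes of coherent signals—* We keep the error-correctable $z$-basis readout and add weak reference rotations $e^{-i\xi_\alpha\beta_\alpha P_\alpha}$ with random signs $\xi_\alpha$. The jump probability becomes approximately $\gamma_\alpha+(\theta_\alpha+\xi_\alpha\beta_\alpha)^2$. Its correlation with $\xi_\alpha$ gives $\theta_\alpha$ with bounded variance, provided $\beta_\alpha^2$ is comparable to the background jump rate. A pilot run finds these rates and discards negligible candidates, which replaces $K$ by $K_{\rm eff}$.

Measuring magnitudes and then interfering with a matched reference is an idea from pure-state tomography [12], and screening by jump probabilities is also used in Ref. [4]. Here the references do not commute, and they create background for one another. We choose their strengths self-consistently and undo their cross-talk in post-processing by quasiprobability sampling [13].

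*Removal of bias—* These statistics give exact ratios of process-matrix entries for each step. Under Eq. (2), the ratios determine the signals through a contraction in the maximum norm, in the spirit of the series inversion of Ref. [14]. Some condition on single steps is needed: without one, a bias of order $S_t$ is unavoidable, and in the weak regime our protocol attains that order (Proposition 1). For bounded $S$ and ideal readout, Eq. (4) is already achieved with the nonadaptive Clifford circuits of Ref. [1] (Theorem 2).

*Fundamental limits—* Equation (4) is optimal in $K$, $S$, $\epsilon$ and $\delta$, even against adaptive protocols with ancillas, as long as no quantum memory links different shots (Theorem 3). If $\log N\ll\log K\ll N$ and $S\log_2K$ exceeds $N$ by a constant factor, some candidate sets force $e^{\Omega(S)}$ shots under any unitary control of the $N$ qubits (Theorem 4). Finally, under constant readout noise, ancilla-free Clifford circuits can have exponentially small Fisher information per coherent signal (Theorem 5). This explains the need for non-Clifford rotations.

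*Discussion—* Below the threshold, a stronger signal costs only a logarithmic factor in shots, and readout noise costs only a constant. We have assumed ideal gates and state preparation and have not optimized constants. We also use a new circuit for each shot, whereas Ref. [1] reuses a few. Post-processing takes polynomial time for bounded $S$, but time $K^{O(S)}$ in general. Efficient decoding at large $S$ remains open, as does the optimality of the factor $1-h(q)$ in Eq. (3).

---

# Supplemental Material

Pauli strings $P_Q$ carry labels $Q\in\mathbb F_2^{2N}$, with $P_0$ the identity. Each $\mathcal A_t$ is a nonempty set of nonzero labels, so $T\le K$. The process matrix of a map is defined by $\Lambda(\rho)=\sum\chi_{QQ'}P_Q\rho P_{Q'}$. For a channel, $\chi$ is positive semidefinite, and its diagonal $p(Q)=\chi_{QQ}$ is the *jump distribution*. Composing a map with $\mathcal P_Q$ shifts its diagonal by $Q$.

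We write $*$ for convolution of functions of labels, $\exp_*$ for the convolution exponential, and $\mathbf 1_Q$ for a point mass. Throughout, $0<\epsilon<1$ and $0<\delta\le1/8$. Implied constants depend only on $\zeta$, and $N$ exceeds a constant depending only on $\zeta$.

## I. Multiparameter sensing beyond the perturbative regime

The protocol first estimates the *apparent signals*

$$
\Theta_\alpha(t)=\frac{\operatorname{Im}\chi^{(t)}_{0\alpha}}{p_t(0)-4^{-N}},\qquad
\Gamma_\alpha(t)=\frac{p_t(\alpha)-4^{-N}}{p_t(0)-4^{-N}}, \tag{S1}
$$

where $\chi^{(t)}$ and $p_t$ belong to $\Lambda_t$. We establish four properties in turn.

1. A counting statistic has mean exactly proportional to $p_t(Q)-4^{-N}$ (Lemmas 1–3).
2. A pilot run finds all candidates that matter (Lemma 4).
3. Reference rotations give $\operatorname{Im}\chi^{(t)}_{0\alpha}$ with bounded variance (Lemmas 5 and 6).
4. The apparent signals determine the true ones stably (Lemma 7).

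### A. Estimator for jump probabilities

A shot starts in $|0\rangle^{\otimes N}$. It applies $G_t$ before step $t$ and $G_t^\dagger$ after it, where the $G_t$ are independent uniformly random Clifford unitaries. Just before the $z$-basis measurement we flip a uniformly random set of qubits, and we undo these flips in the record $y$ [11].

Define linear maps $s_t$ by $G_t^\dagger P_QG_t|0\rangle\propto|s_t(Q)\rangle$. A *history* is a tuple of labels $E=(E_1,\dots,E_T)$, and $s(E)=\sum_ts_t(E_t)$. Put $\nu=1/(4^N-1)$.

**Lemma 1.** For arbitrary step channels, the maps $s_t$ and the record have the joint law given by $y=s(E)+w$. Here $E_t\sim p_t$, all of the $s_t$, $E_t$ and $w$ are independent, and $\Pr[\mathrm{wt}(w)\le qN]\ge1/2$. For $Q\ne0$, the law of $s_t(Q)$ is $(1+\nu)\,\mathrm{Unif}-\nu\mathbf 1_0$. For distinct nonzero histories $D,D'$ and any strings $z,z'$,

$$
\Pr[s(D)=z]\le2\cdot2^{-N},\qquad \Pr[s(D)=z,\ s(D')=z']\le3\cdot4^{-N}. \tag{S2}
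$$

*Proof.* Multiplying $G_t$ on the left by a uniformly random Pauli changes neither its law nor $s_t$. Averaging over this Pauli deletes the off-diagonal entries of $\chi^{(t)}$, so the ideal outcome is $s(E)$. The random flips make the input to the readout uniform and independent of everything else. Hence the readout error $w$ is independent too.

A random Clifford sends a nonzero label to a uniform nonzero label, and $s_t$ returns its $X$ part. This gives the stated law and the first bound.

For the second bound, suppose first that $D_t$ and $D'_t$ are nonzero and distinct for some $t$. By Witt's theorem, their images are uniform over pairs of distinct nonzero labels with the same commutation relation. There are at least $(4^N-1)(4^N/2-2)$ such pairs, and at most $4^N$ have prescribed $X$ parts. Conditioning on the other steps gives the bound.

Otherwise, every nonzero pair $(D_t,D'_t)$ has one of the forms $(Q,0)$, $(0,Q)$, $(Q,Q)$, and two different forms occur at two steps. Given the remaining steps, the event fixes both of these independent syndromes. Its probability is at most $[2^N/(4^N-1)]^2$. ∎

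The *length* of a label at step $t$ is the least number of elements of $\mathcal A_t$ that sum to it. The length of a history is the sum over its steps. Set

$$
(R,a)=\begin{cases}(0,\ e^{-3S}),&S\le4/\zeta,\\ (\lfloor(1+\zeta/4)S\rfloor,\ \zeta/10),&S>4/\zeta.\end{cases}
$$

In both cases $1/a=O(1)$ and $R+1\le(1+\zeta/2)S$.

Let $\mathcal F_t$ be the set of histories $F$ with $F_t=0$ and length at most $R$, so that $|\mathcal F_t|\le2K^R$. Let $v\le2^{-(1-h(q))N}$ be the fraction of strings of weight at most $qN$, and put $\eta=2K^Rv$. Equation (3) gives $K\le2^N$ and

$$
K\eta\le2^{\,1-\zeta N/2}. \tag{S3}
$$

From one shot we compute

$$
L_t(Q)=\#\{F\in\mathcal F_t:\ \mathrm{wt}(y+s_t(Q)+s(F))\le qN\},\qquad Y_t(Q)=L_t(Q)-|\mathcal F_t|v .
$$

**Lemma 2.** Let $E^-$ be $E$ with its $t$th entry set to zero, and suppose $\Pr[E^-\in\mathcal F_t]\ge a$. There is a number $\kappa_t\ge a/4$, independent of $Q$ and of the channel at step $t$, such that

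$$
\mathbb E\,Y_t(Q)=\kappa_t\,[p_t(Q)-4^{-N}],\qquad \mathbb E\,Y_t(Q)^2\le2p_t(Q)+11\eta .
$$

Moreover, $\pi_t(Q)=\Pr[L_t(Q)\ge1]$ satisfies $\tfrac a2p_t(Q)\le\pi_t(Q)\le p_t(Q)+2\eta$.

*Proof.* The tested string is the sum of the independent terms $s_t(E_t+Q)$ and $w+s(E^-+F)$. By Lemma 1, the first has law $(1-g)\,\mathrm{Unif}+g\mathbf 1_0$ with $g=(1+\nu)[p_t(Q)-4^{-N}]$. The uniform part passes the test with probability $v$. This gives the mean, with

$$
\kappa_t=(1+\nu)\sum_{F\in\mathcal F_t}\Big(\Pr[\mathrm{wt}(w+s(E^-+F))\le qN]-v\Big)\ge\frac a2-\eta\ge\frac a4. \tag{S4}
$$

The first inequality keeps only the events $E^-=F$.

Let $L'$ count the passing $F$ with $(Q,F)\ne(E_t,E^-)$. Then $L_t(Q)\le1[E_t=Q]+L'$. Conditioning on $E,w$ and using Eq. (S2) gives $\mathbb EL'\le2\eta$ and $\mathbb EL'(L'-1)\le3\eta^2$. Hence $\mathbb EY_t(Q)^2\le2p_t(Q)+4\eta+7\eta^2$, and the upper bound on $\pi_t(Q)$ follows as well. For the lower bound, consider the event that $E_t=Q$, $E^-\in\mathcal F_t$ and $\mathrm{wt}(w)\le qN$. ∎

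The next lemma verifies the hypothesis of Lemma 2, leaving room for the reference rotations.

**Lemma 3.** We have $p_t(0)\ge1-S_t$. Suppose extra jumps $\alpha\in\mathcal A_t$ occur independently with probabilities $b_\alpha(t)$, where $\sum_\alpha b_\alpha(t)\le1/25$ and $\sum_{\alpha,t}b_\alpha(t)\le\zeta S/25$. Then the full history has length at most $R$ with probability at least $a$.

*Proof.* The jump at step $t$ is a sum of independent contributions from $e^{-iH_t}$, from the incoherent signals and from the extra jumps. The Taylor polynomial of $e^{-iH_t}$ of degree $k-1$ contains only labels of length below $k$. By Parseval's identity and Taylor's remainder bound, the first contribution has length at least $k$ with probability at most

$$
\frac{2^{-N}\operatorname{tr}H_t^{2k}}{k!^2}\le\frac{\|H_t\|^{2k-2}}{k!^2}\sum_\alpha\theta_\alpha(t)^2 .
$$

The case $k=1$ and a union bound give $p_t(0)\ge1-S_t$.

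If $S\le4/\zeta$, use $1-x\ge e^{-2x}$ on $[0,1/2]$ to get $\Pr[E=0]\ge e^{-3S}$. Otherwise, sum over $k$ using $\|H_t\|\le\ell$. The mean total length is at most $(1+\ell^2/3+\zeta/25)S\le(1+\zeta/8)S$. By Markov's inequality, the length exceeds $R$ with probability at most $(1+\zeta/8)/(1+\zeta/4)\le1-\zeta/10$. ∎

### B. Pilot run

Put $\mu=\max\{\epsilon^2,1/K\}$. By Eq. (S3), $\eta\le\mu/32$. Take $\lceil n/\mu\rceil$ shots, with $n$ chosen below, and let $\hat\pi_t(Q)$ be the fraction with $L_t(Q)\ge1$. Define $f_t(0)=1$ and, for $Q\neq0$,

$$
f_t(Q)=\frac4a\,\hat\pi_t(Q)\,1[\hat\pi_t(Q)\ge\mu]+\frac1K\,1[Q\in\mathcal A_t].
$$

Let $m_t=\sum_{Q\ne0}f_t(Q)$ and $B_t=\{\alpha\in\mathcal A_t:f_t(\alpha)\ge\mu\}$. The algorithm evaluates $f_t$ only where it needs it, and never computes $m_t$.

**Lemma 4.** For a suitable $n=O(\log(S/\mu\delta))$, with probability at least $1-\delta/3$, all $t$ and $Q$ satisfy

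$$
p_t(Q)\le f_t(Q)+4\mu/a,\qquad m_t\le17/a,\qquad \textstyle\sum_tm_t\le17S/a .
$$

*Proof.* We drop the arguments $t$ and $Q\ne0$. Call a pair $(t,Q)$ *frequent* if $\pi\ge\mu/8$. By Lemma 2, a frequent pair has $p\ge\pi/2\ge\mu/16$. Since $\sum_t\sum_{Q\ne0}p\le S$, there are at most $16S/\mu$ such pairs. By the Chernoff bound, each satisfies $\pi/2\le\hat\pi\le2\pi$ except with probability $2e^{-n/64}$.

For any other pair, $\Pr[\hat\pi\ge\mu]\le(e\pi/\mu)^n$. If $p\ge2\eta$ we use $\pi\le2p$ for one factor and $\pi<\mu/8$ for the rest. If $p<2\eta$ we use $\pi\le4\eta$, and there are at most $T4^N\le8^N$ such pairs. The total failure probability is at most

$$
\frac{32S}{\mu}e^{-n/64}+\frac{2eS}{\mu}\Big(\frac e8\Big)^{n-1}+8^N(4eK\eta)^n .
$$

By Eq. (S3), the last term is at most $2^{-n}$ once $n\ge24/\zeta$. The sum is therefore at most $\delta/3$ for $n$ as stated.

Outside the failure event, a pair with $\hat\pi\ge\mu$ is frequent and obeys $p\le4\hat\pi/a\le16p/a$. A pair with $\hat\pi<\mu$ has $\pi<2\mu$, so $p<4\mu/a$. Thus $m_t\le16S_t/a+|\mathcal A_t|/K$, and the claims follow. ∎

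We condition on this event from now on.

### C. Estimator for coherent signals

Put $c=a\zeta/1700$. Each reference must be strong enough to overcome the background produced by the signal and all the other references.

**Lemma 5.** For each $t$ one can compute weights $b_\alpha\ge c\mu$ on $B_t$, zero elsewhere, such that $\|b\|_1\le4cm_t$ and

$$
\big(p_t*\exp_*(2b)\big)(\alpha)=O(b_\alpha)\qquad(\alpha\in B_t). \tag{S5}
$$

These weights satisfy the hypotheses of Lemma 3.

*Proof.* Let $\Phi_b=f_t*\exp_*(2b)$, which increases with $b$. Start from $b_\alpha=c\mu$ on $B_t$, and evaluate $\Phi_b$ on $B_t$ to additive error $\mu$. Whenever a computed value $\Phi_b(\alpha)$ exceeds $2b_\alpha/c$, double that $b_\alpha$ and evaluate again.

The inequality $b_\alpha\le2c\,\Phi_b(\alpha)$ holds initially, because $f_t\ge\mu$ on $B_t$. Each doubling preserves it, because $\mu\le b_\alpha/c$. Summing it and using $\Phi_b(0)\ge1$ shows that $x=\|b\|_1$ obeys

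$$
x\le2c\,[(1+m_t)e^{2x}-1].
$$

If $x\le1/2$, then $e^{2x}\le1+4x$. Since $8c(1+m_t)\le1/2$, this forces $x\le4cm_t\le1/25$. Initially $x\le cm_t$, and one update at most doubles $x$, so the bound holds throughout. Summing over $t$ gives at most $68cS/a=\zeta S/25$.

The procedure stops after at most $|B_t|\log_2(1/c\mu)$ updates, with $\Phi_b(\alpha)\le3b_\alpha/c$. By Lemma 4, the left side of Eq. (S5) is at most $\Phi_b(\alpha)+5\mu/a=O(b_\alpha)$.

To evaluate $\Phi_b$, note that $\Phi_b(\alpha)=e^{2x}\,\mathbb Ef_t(\alpha+J)$, where $J$ contains an independent $\mathrm{Poisson}(2b_{\alpha'})$ number of copies of each $\alpha'$. As $f_t=O(1)$, sampling gives accuracy $\mu$ with failure probability $\delta'$ from $O(\mu^{-2}\log(1/\delta'))$ evaluations of $f_t$. ∎

In the second round of shots, between $G_t$ and $\Lambda_t$, we apply $e^{-i\xi_\alpha\beta_\alpha P_\alpha}$ for all $\alpha\in B_t$ in a fixed order. Here $\beta_\alpha=\arcsin\sqrt{b_\alpha}$. The signs $\xi_\alpha$ are uniform and independent across candidates, steps and shots. Let $\sigma_{\alpha\alpha'}=-1$ if rotation $\alpha'$ comes after rotation $\alpha$ and their generators anticommute, and let $\sigma_{\alpha\alpha'}=1$ otherwise.

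In post-processing, draw independent bits $j_\alpha$ with means $b_\alpha$, and set

$$
J=\sum_{\alpha'} j_{\alpha'}\alpha',\quad W=\prod_{\alpha'}\frac{(-1)^{j_{\alpha'}}}{1-2b_{\alpha'}},\qquad
J_\alpha=\sum_{\alpha'\ne\alpha}j_{\alpha'}\alpha',\quad W_\alpha=\prod_{\alpha'\ne\alpha}\frac{(-\sigma_{\alpha\alpha'})^{j_{\alpha'}}}{1-2b_{\alpha'}} .
$$

Our statistics are

$$
X_t(Q)=W\,Y_t(Q+J),\qquad Z_t(\alpha)=\frac{\xi_\alpha W_\alpha}{\sin2\beta_\alpha}\,Y_t(\alpha+J_\alpha).
$$

**Lemma 6.** For one number $\kappa_t\ge a/4$, all $Q$ and all $\alpha\in B_t$,

$$
\mathbb EX_t(Q)=\kappa_t[p_t(Q)-4^{-N}],\qquad \mathbb EZ_t(\alpha)=\kappa_t\operatorname{Im}\chi^{(t)}_{0\alpha}.
$$

Both statistics have second moment $O(1)$.

*Proof.* One rotation acts as

$$
(1-b_\alpha)\,\mathrm{id}+b_\alpha\mathcal P_\alpha+\tfrac12\xi_\alpha\sin(2\beta_\alpha)\,\mathcal C_\alpha,\qquad \mathcal C_\alpha=-i[P_\alpha,\cdot\,].
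$$

Averaging the signs at the other steps produces the extra jumps of Lemma 3. Condition on the signs $\xi$ at step $t$, and let $p^\xi$ be the jump distribution of that step, including its rotations. Lemma 2 applies to $p^\xi$, with $\kappa_t$ independent of $\xi$.

We have $\mathbb E_\xi\,p^\xi=p_t*r$, where $r$ is the convolution of the factors $(1-b_{\alpha'})\mathbf 1_0+b_{\alpha'}\mathbf 1_{\alpha'}$. For $\sigma=\pm1$, the convolution inverse of $(1-b)\mathbf 1_0+\sigma b\mathbf 1_{\alpha'}$ is

$$
\frac{(1-b)\mathbf 1_0-\sigma b\mathbf 1_{\alpha'}}{1-2b}.
$$

Averaging over $(J,W)$ therefore convolves with $r^{-1}$. Since $\mathbb EW=1$, this proves the first identity.

Next, $\mathcal P_{\alpha'}\mathcal C_\alpha=\pm\mathcal C_\alpha\mathcal P_{\alpha'}$, with a minus sign exactly when the generators anticommute. Moving $\mathcal C_\alpha$ next to $\Lambda_t$ gives

$$
\mathbb E_\xi[\xi_\alpha p^\xi]=\tfrac12\sin(2\beta_\alpha)\;d_\alpha*r_\alpha .
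$$

Here $d_\alpha$ is the diagonal of $\Lambda_t\circ\mathcal C_\alpha$, and $r_\alpha$ is the convolution of the factors $(1-b_{\alpha'})\mathbf 1_0+\sigma_{\alpha\alpha'}b_{\alpha'}\mathbf 1_{\alpha'}$ over $\alpha'\ne\alpha$. Averaging over $(J_\alpha,W_\alpha)$ removes $r_\alpha$. The constant $4^{-N}$ drops out because $\mathbb E\xi_\alpha=0$. Finally, $d_\alpha(\alpha)=-i\chi_{0\alpha}+i\chi_{\alpha0}=2\operatorname{Im}\chi_{0\alpha}$. This proves the second identity.

Since $|W|,|W_\alpha|\le2$, Lemma 2 gives $\mathbb EX_t(Q)^2=O(1)$. Both $r$ and the law of $J_\alpha$ are pointwise at most $\exp_*(b)$, and $\sin^22\beta_\alpha\ge2b_\alpha$. Hence

$$
\mathbb EZ_t(\alpha)^2\le\frac2{b_\alpha}\Big[2\big(p_t*\exp_*(2b)\big)(\alpha)+11\eta\Big]=O(1),
$$

by Eq. (S5) and $\eta\le\mu\le b_\alpha/c$. ∎

### D. Correction to all orders

**Lemma 7.** Under Eq. (2), estimates of the apparent signals of one step with maximum error $\epsilon$ yield estimates of its true signals with maximum error $13\epsilon$, in randomized polynomial time.

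*Proof.* Put $\lambda_\alpha=-\frac12\log(1-2\gamma_\alpha)\le2\gamma_\alpha$ and $x=(\theta,\lambda)$. The true point $x^\star$ lies in the convex set $\Omega=\{2\|\theta\|_1+\|\lambda\|_1\le1/10\}$. With $\mathcal J=\sum\lambda_\alpha\mathcal P_\alpha$ and $\mathcal H=-i[H,\cdot\,]$, define $\mathcal R$ by

$$
e^{\sum\lambda_\alpha}\Lambda=e^{\mathcal J}e^{\mathcal H}=\mathrm{id}+\mathcal J+\mathcal H+\mathcal R .
$$

We use entrywise norms of process matrices. The maps $\rho\mapsto P_Q\rho P_{Q'}$ form a group up to phases. Hence the $1$-norm is submultiplicative, and the $\infty$-norm of a product is at most the $\infty$-norm of any one factor times the $1$-norms of the others.

On $\Omega$ we have $\|\mathcal J\|_1+\|\mathcal H\|_1\le0.1$. Let a dot denote the derivative along a direction with $\|\dot x\|_\infty\le1$, so that $\|\dot{\mathcal J}\|_\infty,\|\dot{\mathcal H}\|_\infty\le1$. Summing the series gives

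$$
\|\mathcal R\|_\infty\le e^{0.1}-1.1<0.006,\qquad \|\dot{\mathcal R}\|_\infty\le2(e^{0.1}-1)<0.211 .
$$

The quantity $4^{-N}e^{\sum\lambda_\alpha}$ and its derivative are at most $2K4^{-N}\le0.004$ in modulus.

Multiply the numerators and denominators in Eq. (S1) by $e^{\sum\lambda_\alpha}$. Each apparent signal takes the form $(x_j+e_j)/(1+e_0)$, where every $e$ obeys $|e|\le0.01$ and $|\dot e|\le0.22$. So the vector of apparent signals is $x+\Delta(x)$, with $\Delta_j=(e_j-x_je_0)/(1+e_0)$ and

$$
|\dot\Delta_j|\le\frac{0.22+0.01+0.022}{0.99}+\frac{0.011\cdot0.22}{0.99^2}<\frac13 .
$$

Start from $x^{(0)}=0$ and $\tau_0=1$. Suppose $x^{(k)}\in\Omega$ is within $\tau_k$ of $x^\star$. Compute $\Delta(x^{(k)})$ to accuracy $\epsilon$ and subtract it from the estimated apparent signals. The result is within $2\epsilon+\tau_k/3$ of $x^\star$. Move each coordinate toward zero by that amount, stopping at zero, to obtain $x^{(k+1)}$.

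Each new coordinate lies between $0$ and $x^\star_j$, so $x^{(k+1)}\in\Omega$. Its error is at most $\tau_{k+1}=4\epsilon+2\tau_k/3$, which falls below $13\epsilon$ after $O(\log(2/\epsilon))$ iterations. Converting $\lambda$ to $\gamma$ does not increase the error.

To evaluate $\Delta$, sample words in the expansion of $e^{\mathcal J}e^{\mathcal H}$ with probability proportional to the moduli of their coefficients. The numbers of $\mathcal J$ and $\mathcal H$ letters are Poisson distributed. Each matrix entry is then the mean of an efficiently sampled variable of modulus at most $e^{0.1}$, and Hoeffding's inequality applies. ∎

### E. Sample complexity for worst-case error

**Theorem 1.** Assume Eqs. (1)–(3), $\sum_tS_t\le S$ with $1\le S\le K$, and the readout model of the main text. Two rounds with $M=O(\epsilon^{-2}\log(K_{\rm eff}/\delta))$ shots in total give

$$
\max_{\alpha,t}\ \max\big\{|\hat\theta_\alpha(t)-\theta_\alpha(t)|,\ |\hat\gamma_\alpha(t)-\gamma_\alpha(t)|\big\}\le\epsilon
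$$

with probability at least $1-\delta$. Each shot uses Clifford unitaries, $O(K_{\rm eff})$ Pauli rotations and no ancillas. The classical time is $K^R\,\mathrm{poly}(N,K,1/\epsilon,\log(1/\delta))$, where $R=0$ for $S\le4/\zeta$ and $R\le2S$ always.

*Proof.* It suffices to reach error $O(\epsilon)$ for $\epsilon\le a/16$ and then rescale $\epsilon$. Since $\mu\ge\epsilon^2$ and $S/\mu\le K_{\rm eff}^2$, the pilot run fits the budget. Lemma 4 gives $\sum_t|B_t|\le\min\{K,17S/(a\mu)\}=O(K_{\rm eff})$. By Lemma 3, the denominator in Eq. (S1) is at least $1/2$.

Suppose $\alpha\in\mathcal A_t\setminus B_t$. Then $1/K<\mu$, so $\mu=\epsilon^2>4^{-N}$ and $p_t(\alpha)\le5\epsilon^2/a$. Positivity of $\chi$ gives $|\chi_{0\alpha}|^2\le p_t(\alpha)$. Both apparent signals are therefore $O(\epsilon)$, and we estimate them by zero.

For $\alpha\in B_t$, estimate the means of $X_t(0)$, $X_t(\alpha)$ and $Z_t(\alpha)$ from the second round by the median of means. For bounded variance, this has error at most $\epsilon$ except with probability $\delta'$ when $O(\epsilon^{-2}\log(1/\delta'))$ samples are used. By Lemma 6 and a union bound over $O(K_{\rm eff})$ statistics, the stated $M$ makes all of them accurate with probability $1-\delta/3$.

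The factor $\kappa_t$ cancels in the ratios, and $\mathbb EX_t(0)\ge a/8$. So the ratios give the apparent signals to error $O(\epsilon)$, and Lemma 7 converts them to the true signals. We allot failure probability $\delta/3$ to the polynomially many classical sampling steps. Each evaluation of $L_t$ enumerates at most $2K^R$ histories, which gives the running time. ∎

### F. Clifford circuits with ideal readout

**Theorem 2.** If readout is ideal and $S\le4/\zeta$, Theorem 1 holds with $q=0$ for nonadaptive Clifford circuits measured in the $z$ and $x$ bases.

*Proof.* Omit the rotations, so that $X_t=Y_t$. The pilot data now only select which statistics to evaluate. It remains to replace $Z_t(\alpha)$ by a bounded statistic with the same mean.

Averaging over $G_{t'}$ turns step $t'$ into a depolarizing channel with parameter $g_{t'}=(1+\nu)[p_{t'}(0)-4^{-N}]$. Put $g=\prod_{t'\ne t}g_{t'}$. Since $R=0$, Eq. (S4) gives $\kappa_t=g\,2^N/(2^N+1)$.

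Write $\tilde P_Q=G_t^\dagger P_QG_t$ and $\tilde P_\alpha=\phi X^uZ^{u'}$. For an $x$-basis outcome $y$, use the statistic $(\operatorname{Im}\phi)(-1)^{u\cdot y}$. It vanishes unless $u\cdot u'$ is odd, an event of probability $2^{N-1}/(2^N+1)$. On that event, $(\operatorname{Im}\phi)X^u=-i\tilde P_\alpha Z^{u'}$ is traceless. As $\Lambda_t$ is unital, the mean given $G_t$ is

$$
-ig\sum_{Q,Q'}\chi_{QQ'}\,(-1)^{u'\cdot s_t(Q)}\langle0|\tilde P_{Q'}\tilde P_\alpha\tilde P_Q|0\rangle .
$$

Averaging over a Pauli multiplying $G_t$ leaves only $Q'=Q+\alpha$. For these terms the matrix element does not depend on $G_t$. If $Q\notin\{0,\alpha\}$, the conditional law of the label of $\tilde P_Q$ is invariant under adding the label of $\tilde P_\alpha$. This addition flips the sign, so the term averages to zero.

The terms $Q=0$ and $Q=\alpha$ sum to $2g\operatorname{Im}\chi_{0\alpha}$. The overall mean is therefore $\kappa_t\operatorname{Im}\chi_{0\alpha}$, as required. ∎

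### G. Weak signals without the short-step condition

**Proposition 1.** Replace Eq. (2) by $\sum_tS_t\le1/4$, and take $S=1$. The resources of Theorems 1 and 2 then give $\theta_\alpha(t)$ to error $\epsilon+O(S_t+4^{-N})$ and $\gamma_\alpha(t)$ to error $\epsilon+O(S_t^{3/2}+4^{-N})$. An error of order $S_t$ in $\theta$ is unavoidable in general.

*Proof.* Lemmas 1–6 still hold, because the first case of Lemma 3 needs only $S_t\le1/4$. Skip Lemma 7 and output $\hat\theta=\hat\Theta$ and $\hat\gamma=\hat\Gamma-\hat\Theta^2$.

Since $|e^{-ix}-1+ix|\le x^2/2$, the Pauli coefficients of $e^{-iH_t}$ are $1+O(S_t)$ at $0$ and $-i\theta_\alpha+O(S_t)$ at $\alpha$. The incoherent jump distribution is $1-O(S_t)$ at $0$ and $\gamma_\alpha+O(S_t^2)$ at $\alpha$. Both jump distributions have mass at most $S_t$ away from $0$. Thus $\operatorname{Im}\chi_{0\alpha}=\theta_\alpha+O(S_t)$ and $p_t(\alpha)=\gamma_\alpha+\theta_\alpha^2+O(S_t^{3/2})$, which gives the error bounds.

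For the last claim, take $8\le k\le N$, and give all nonidentity $Z$ strings on $k$ qubits the amplitude $\theta=2\pi2^{-k}$. Then $H_t=2\pi(|0\rangle\langle0|^{\otimes k}-2^{-k})$, so $\Lambda_t$ is the identity channel. Yet $\theta>S_t/2\pi$. ∎

## II. Limits of multiparameter sensing

Three features of the protocol are necessary.

1. The number of shots in Eq. (4) cannot be reduced (Theorem 3).
2. For ideal readout, the allowed strength cannot be increased (Theorem 4).
3. Under readout noise, Clifford circuits alone lose sensitivity to coherent signals (Theorem 5).

In each case a shot may depend on all earlier outcomes, but no quantum state passes between shots.

### A. Number of shots

**Theorem 3.** Let $T=K$, with one candidate per step, and let $\epsilon\le\ell/4$. Suppose a protocol achieves the accuracy of Theorem 1 for all signals obeying Eq. (2) and $\sum_tS_t\le S$. Even with ancillas, arbitrary control and ideal measurements, it needs

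$$
M\ge\frac{\log(k/4\delta)}{72\epsilon^2}=\Omega\Big(\frac{\log(K_{\rm eff}/\delta)}{\epsilon^2}\Big),\qquad k=\min\Big\{K,\Big\lfloor\frac S{23\epsilon^2}\Big\rfloor\Big\}.
$$

*Proof.* Put $\phi=3\epsilon$ and draw $\sigma\in\{\pm1\}^k$ uniformly. At step $j\le k$, with candidate $P$, apply $e^{-i\sigma_j\phi P}$ with probability $3/4$ and its inverse with probability $1/4$. The other steps carry no signal.

This has the form of Eq. (1) with amplitude $\sigma_j\theta$ and rate $\gamma$, where $(1-2\gamma)e^{-2i\theta}=\cos2\phi-\frac i2\sin2\phi$. Hence $\phi/2\le\theta\le\phi$ and $\gamma\le\frac32\phi^2$. The signal is admissible and $\theta>\epsilon$, so the protocol recovers $\sigma$ with probability at least $1-\delta$.

Let $\sigma^j$ be $\sigma$ with its $j$th sign flipped. Consider one shot, and let $A$ and $B$ be its outcome laws when step $j$ is one or the other pure rotation. Monotonicity of fidelity gives $\sum\sqrt{AB}\ge\cos2\phi$. The $\chi^2$ divergence between $(3A+B)/4$ and $(A+3B)/4$ is at most

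$$
\sum\frac{(A-B)^2}{A+B}\le4\Big(1-\sum\sqrt{AB}\Big)\le72\epsilon^2 .
$$

Let $L_j$ be the likelihood of the full record under $\sigma^j$ divided by its likelihood under $\sigma$. Conditioning shot by shot gives $\mathbb E[1/L_j]\le e^{72M\epsilon^2}$. With $\Sigma=\sum_jL_j$, the harmonic-mean inequality yields $\mathbb E[1/\Sigma]\le e^{72M\epsilon^2}/k$.

The posterior probability $\Pi$ of the true $\sigma$ is at most $1/(1+\Sigma)$. By Jensen's inequality,

$$
1-\mathbb E\,\Pi\ \ge\ \mathbb E\frac1{1+1/\Sigma}\ \ge\ \frac1{1+e^{72M\epsilon^2}/k}.
$$

On the other hand, $\mathbb E\,\Pi$ is the expected sum of the squared posterior probabilities. It is therefore at least the square of the optimal success probability, so $1-\mathbb E\,\Pi\le2\delta$. Combining the two bounds gives $e^{72M\epsilon^2}\ge k/4\delta$. ∎

### B. Signal strength

The next argument combines entropy accumulation in noisy reversible circuits [15] with small-bias sets of Pauli operators [16].

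**Theorem 4.** Let $S\ge2$, $T=1+\lceil S/\ell\rceil$ and $K=K_0T\le2^{N-1}$. Suppose

$$
(S-1)\log_2\frac{K_0}{4N}\ge(1+\zeta)N .
$$

Consider protocols on $N$ qubits with any initial state, any unitaries between steps, and any measurement after step $T$. There are candidate sets for which achieving error $\epsilon<\ell$ with probability $2/3$, on all signals obeying Eq. (2) and $\sum_tS_t\le S$, requires

$$
M\ge\tfrac13\big[e^{-\zeta^2(S-1)/32}+2^{-\zeta N/4}\big]^{-1}.
$$

*Proof.* Draw $K_0$ independent uniform labels, and let $\mathcal M$ be the average of their channels $\mathcal P_\alpha$. Each $P_Q$ with $Q\neq0$ is an eigenvector of $\mathcal M$, and its eigenvalue is a mean of $K_0$ independent uniform signs. By Hoeffding's inequality, all these eigenvalues have modulus at most $r=\sqrt{4N/K_0}$, except with probability $2\cdot4^Ne^{-2N}$. A zero or repeated label has probability at most $1/4$. Fix a set that avoids both failures and use it at every step.

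At step 1, let a single amplitude be $\pm\ell$. At each later step, apply $\exp[\frac{S-1}{T-1}(\mathcal M-\mathrm{id})]$. This has the form of Eq. (1) with $\sum_\alpha\gamma_\alpha\le(S-1)/(T-1)\le\ell$, so both signals are admissible.

The later steps apply $\mathcal M$ a total of $j\sim\mathrm{Poisson}(S-1)$ times. The difference between the two states is traceless. Unitaries preserve its Hilbert–Schmidt norm, and each $\mathcal M$ multiplies that norm by at most $r$. Given the number of applications at each step, the final trace distance is thus at most $2^{N/2}r^j$.

This is at most $2^{-\zeta N/4}$ when $j\ge(1-\zeta/4)(S-1)$. The complementary event has probability at most $e^{-\zeta^2(S-1)/32}$. Total variation distance grows at most additively over adaptive shots, and it must reach $1/3$ to reveal the sign. ∎

If $\log N\ll\log K\ll N$, the hypothesis holds at $S=(1+2\zeta)N/\log_2K$ for large $N$. Together with Theorem 1, this places the threshold for ideal readout at $S=N/\log_2K$. The threshold concerns a single uninterrupted run. If the sensor can be measured and reset partway, Theorem 1 applies to each window separately.

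### C. Clifford circuits with readout error

**Theorem 5.** Let $T=1$ and $K\le2^{N-1}$, and let readout flip each bit independently with probability $q\in(0,1/2)$. Consider any family of at most $2^g$ ancilla-free circuits, each consisting of a pure input state and a unitary applied before the $z$-basis measurement. There are $K$ candidates for which every circuit in the family obeys

$$
\sum_\alpha I_\alpha\le8K(1-q)^N+4(g+1),
$$

where $I_\alpha$ is the Fisher information for $\theta_\alpha$ at zero signal.

*Proof.* Fix a circuit. Let $|\varphi\rangle$ be its final state without signal, and let $P$ be $P_\alpha$ conjugated by its unitary. The noisy measurement has effects $\Pi_y$ of norm at most $(1-q)^N$, and

$$
\frac{I_\alpha}4\le\sum_y\frac{|\langle\varphi|\Pi_yP|\varphi\rangle|^2}{\langle\varphi|\Pi_y|\varphi\rangle}\le1 .
$$

For a uniform label $\alpha$, the state $P|\varphi\rangle\langle\varphi|P$ averages to the maximally mixed state. Each summand then has mean at most $2^{-N}(1-q)^N$, so $\mathbb EI_\alpha/4\le(1-q)^N$.

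Draw $K$ labels independently. Since $2^x\le1+x$ on $[0,1]$,

$$
\mathbb E\,2^{\sum_\alpha I_\alpha/4}\le2^{2K(1-q)^N}.
$$

By Markov's inequality, the claimed bound fails for this circuit with probability at most $2^{-g-1}$. It therefore holds for the whole family with probability at least $1/2$. The labels are distinct and nonzero with probability at least $3/4$, so a suitable set exists. ∎

Clifford circuits form a family with $g=O(N^2)$. Fisher information adds over adaptively chosen shots, so some candidate receives only $O\big(M[(1-q)^N+N^2/K]\big)$ of it. By the Cramér–Rao bound, locally unbiased estimates of all amplitudes with variance $\epsilon^2$ require

$$
M=\Omega\!\left(\frac{\min\{(1-q)^{-N},\ K/N^2\}}{\epsilon^2}\right).
$$

For exponentially many candidates this prefactor is exponential in $N$, whereas the prefactor in Theorem 1 is $O(\log(K_{\rm eff}/\delta))$.
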